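# A short convergence proof for the combined DCA and branch and bound method in nonlinear bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence of the global algorithm of Le Thi, Pham Dinh, Nguyen Canh and Thoai for bilevel programs with a quadratic second level. The problem is assumed feasible and bounded, and its objective is a Lipschitz convex function minus a separable convex one. The penalty parameter must exceed an explicit threshold, and DCA must be restarted whenever a relaxed solution has penalized value below the best feasible value. The proof consists of an exchange argument on vertices and a count of nodes, and it also yields an iteration bound. An example shows that the conditions on the penalty and on the restarts cannot be dropped.

**Keywords** Bilevel programming · DC programming · DCA · Branch and bound · ω-subdivision · Exact penalty

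## 1 Introduction

A DC function is a difference of two convex functions. This article concerns the bilevel program

$$\alpha:=\min\{f(x,y):\ (x,y)\in Z,\ y\in K(x)\},\tag{1}$$

in which $f$ is DC, $Z\subset\mathbb R^n$ is a polyhedron, and $K(x)$ is the set of Karush-Kuhn-Tucker points of

$$\min_y\ \{y^TPx+\tfrac12y^TQy+q^Ty:\ Dx+Ey+b\le0\}.$$

Here $Q$ is symmetric and $b\in\mathbb R^p$. Writing $z=(x,y)$, we make two assumptions.

- **(A1)** Problem (1) is feasible, and $Z':=\{z\in Z:Dx+Ey+b\le0\}$ is bounded.
- **(A2)** $f=f_1-f_2$, where $f_1$ is convex and Lipschitz on $Z'$, and $f_2(z)=\sum_{i=1}^nh_i(z_i)$ with convex $h_i:\mathbb R\to\mathbb R$.

The Lipschitz condition is automatic if $f_1$ is finite and convex near $Z'$.

Le Thi, Pham Dinh, Nguyen Canh and Thoai [9] solve (1) by an algorithm, GOA, that combines the DC algorithm DCA [12] with branch and bound. They describe it for $h_i(t)=\rho t^2/2$. Their main result [9, Proposition 12] says that GOA either stops at a global solution, or produces upper and lower bounds tending to $\alpha$ and points that accumulate only at global solutions. For the proof they refer to the theory of normal rectangular subdivisions [3], which goes back to Falk and Soland [2]; see [5] for a recent treatment. That theory extracts a nested sequence of boxes and passes to limits along subsequences. The penalization in [9] rests in turn on exact penalty theorems (see [8,10]).

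A further argument is needed for the upper bounds, since relaxed solutions may violate complementarity at every iteration. This kind of difficulty is well known under nonconvex constraints [7].

We replace all of this by two elementary observations.

1. If the error at a node is small, one DCA step from its relaxed solution gives a feasible point that almost closes the gap (Proposition 1).
2. If the error is large, the bisection shares a certain weight exactly between the two children. Since every weight is at least 1, this cannot go on for long (Proposition 4).

No subdivision theorem, error bound or exact penalty theorem is used. The result is Theorem 5, which contains [9, Proposition 12 and Remark 13] and adds an iteration bound. Remark 3 lists the points where the printed description of GOA has to be made precise.

Both observations have precedents. The first is a form of the principle that a heavily weighted linear term forces minimizers onto a face [11]. For linear objectives, DCA with the present penalty is studied in [6], and Hu et al. [4, Sect. 3.2] identify its step from a feasible point with minimization over a complementarity face. We need nonlinear objectives, infeasible starting points and arbitrary subgradients. The use of gaps between vertex values comes from [9, Proposition 2]. The second observation is a volume argument, of the kind used for midpoint bisection in [1]. Udell and Boyd [13] bound the number of subproblems when a separable objective over a convex set is split at relaxed solutions. Our weight treats such splits and complementarity splits together.

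Section 2 sets up the penalized program and DCA, and Sect. 3 proves the feasibility property of DCA. Section 4 describes GOA and proves its convergence. Section 5 gives the example, and Sect. 6 concludes.

## 2 DC reformulation and DCA

### 2.1 The penalized program

A point $z\in Z'$ is feasible for (1) if and only if some $\lambda\ge0$, complementary to $w:=-Dx-Ey-b$, satisfies $E^T\lambda=-(Px+Qy+q)$. By Carathéodory's theorem for cones, we may shrink the support of $\lambda$ until the corresponding columns of $E^T$ are linearly independent. Then $\lambda$ is the image of the bounded vector $Px+Qy+q$ under one of finitely many linear maps. Hence there is a constant $c$ such that every feasible $z$ has a multiplier in $[0,c]^p$.

Let $C$ be the polytope of all $X=(z,\lambda,w)$ with

$$z\in Z,\quad Px+Qy+q+E^T\lambda=0,\quad Dx+Ey+b+w=0,\quad \lambda\in[0,c]^p,\quad w\ge0.$$

We regard functions of $z$ as functions of $X$. For $\tau>0$ put

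$$\theta(X):=\sum_{j=1}^p\min\{\lambda_j,w_j\},\qquad F_\tau:=f+\tau\theta .$$

Call $X\in C$ *feasible* if $\theta(X)=0$. The feasible points form a nonempty compact set whose projection is the feasible set of (1). The minimum of $f$ on this set is $\alpha$.

We fix the following constants.

- $B_0$ is the smallest box containing the $z$-components of the points of $C$. Its side lengths are $d_1,\dots,d_n$ and its diameter is $\Delta$.
- $L>0$ is such that $f_1$ is $L/2$-Lipschitz on $Z'$ and all subgradients of $f_2$ at points of $B_0$ have norm at most $L/2$.
- $\sigma>0$ is such that, at every vertex of $C$, each $\lambda_j$ and each $w_j$ is either $0$ or at least $4\sigma$.

The penalty threshold is

$$\tau_1:=L\Delta/\sigma .$$

### 2.2 DCA

Let $G$ be a face of $C$ and $X=(z,\lambda,w)\in G$. A *DCA step on $G$ from $X$* linearizes the concave part $-f_2+\tau\theta$ of $F_\tau$ at $X$ and minimizes the resulting function. Explicitly, choose $g\in\partial f_2(z)$ and $t_1,\dots,t_p\in[0,1]$, with $t_j=1$ if $\lambda_j<w_j$ and $t_j=0$ if $\lambda_j>w_j$. Set

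$$\varphi(X'):=f_1(z')-f_2(z)-\langle g,z'-z\rangle,\qquad \ell(X'):=\sum_{j=1}^p\big(t_j\lambda'_j+(1-t_j)w'_j\big).$$

The step returns any minimizer $X^+$ of $\varphi+\tau\ell$ on $G$.

On $C$, the function $\varphi$ is $L$-Lipschitz in $z'$. Moreover $\varphi\ge f$ and $\ell\ge\theta$, with equality at $X$. Therefore

$$F_\tau(X^+)\le F_\tau(X).\tag{2}$$

## 3 Feasibility of DCA

**Proposition 1** *Let $\tau>\tau_1$, let $G$ be a face of $C$, and let $X\in G$ satisfy $\theta(X)\le\sigma$. Then any positive number of DCA steps on $G$ from $X$ ends at a feasible point whose $f$-value is at most $F_\tau(X)$.*

*Proof* By (2) and induction, it suffices to show that $\theta(X^+)=0$. Write $X^+=\sum_va_vv$ as a convex combination of vertices of $G$ with all $a_v>0$. These are also vertices of $C$.

Suppose that $\ell(v)\ge2\sigma$ for one of them, and replace this $v$ by $X$ in the combination. The new point lies in $G$. Since $\ell(X)=\theta(X)\le\sigma$, the value of $\varphi+\tau\ell$ changes by at most $a_v(L\Delta-\tau\sigma)<0$. This contradicts the minimality of $X^+$, so $\ell(v)<2\sigma$ for every $v$ in the combination.

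For each $j$, one of the variables $\lambda_j,w_j$ has coefficient at least $1/2$ in $\ell$. This variable is less than $4\sigma$, hence zero, at every such $v$. It therefore vanishes at $X^+$. □

**Remark 2** The proof does not use the separability of $f_2$. It also has a variant for DCA run with all $t_j\in\{0,1\}$. There are then finitely many functions $\ell$. Choose $\sigma'>0$ so that the values of any one of them at two vertices of $C$ are equal or differ by at least $\sigma'$, and let $\tau>L\Delta/\sigma'$. The same exchange, with a vertex minimizing $\ell$ on $G$ in place of $X$, shows that $X^+$ minimizes $\ell$ on $G$. Hence $\theta(X^+)\le\ell(X^+)\le\ell(X)=\theta(X)$ for every $X\in G$. For this choice of subgradients, the monotonicity in [9, Proposition 2(ii)] thus extends to Lipschitz DC objectives, a case left open in [9, Remark 3].

## 4 Global optimization algorithm

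### 4.1 Lower bound estimation

A *node* $R=(B,I,J)$ consists of a box $B=\prod_i[m_i,M_i]\subset B_0$ and sets $I,J\subset\{1,\dots,p\}$. Put

$$K:=\{1,\dots,p\}\setminus(I\cup J),\qquad G(R):=\{X\in C:\ w_j=0\ (j\in I),\ \lambda_j=0\ (j\in J)\}.$$

The set $G(R)$ is a face of $C$. We say that $X$ *belongs to* $R$ if $X\in G(R)$ and $z\in B$. The root $R_0$ has box $B_0$. Its set $I$ (resp. $J$) consists of those $j$ for which $\lambda_j$ (resp. $w_j$) is positive throughout $C$. Every feasible point belongs to $R_0$.

Let $\bar h_i\ge h_i$ be the chord of $h_i$ over $[m_i,M_i]$, taken constant if $m_i=M_i$. Let $T_j$ be the convex hull of $(0,0)$, $(\max_C\lambda_j,0)$ and $(0,\max_Cw_j)$. The lower bound of $R$ is

$$\mu(R):=\min\Big\{f_1(z)-\sum_i\bar h_i(z_i):\ X\text{ belongs to }R,\ \ (\lambda_j,w_j)\in T_j\ (j\in K)\Big\}.\tag{3}$$

It is $+\infty$ if (3) is infeasible. Otherwise $X(R)$ denotes the computed minimizer, called the *relaxed solution*. Clearly $\mu(R)\le f(X)$ for every feasible $X$ belonging to $R$.

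### 4.2 Problem bisection

At $X(R)=(z,\lambda,w)$ there are $N:=n+p$ nonnegative *errors*,

$$\bar h_i(z_i)-h_i(z_i)\quad(1\le i\le n),\qquad \tau\min\{\lambda_j,w_j\}\quad(1\le j\le p).$$

Let $\delta(R)$ be the largest. The errors add up to $F_\tau(X(R))-\mu(R)$, so

$$F_\tau(X(R))\le\mu(R)+N\delta(R),\qquad \tau\theta(X(R))\le N\delta(R).\tag{4}$$

A node with $\delta(R)>0$ is bisected according to a largest error.

- If it is $\bar h_i(z_i)-h_i(z_i)$, the interval $[m_i,M_i]$ is cut at $z_i$.
- If it is $\tau\min\{\lambda_j,w_j\}$, then $j\in K$. One child adds $j$ to $I$, and the other adds $j$ to $J$.

Each feasible point belonging to $R$ belongs to a child. In passing to a child, the constraint set of (3) can only shrink and the chords can only drop. So the lower bound of a child is at least $\mu(R)$.

### 4.3 The algorithm

The *incumbent* is the best feasible point recorded so far. Its $f$-value is $\gamma$, with $\gamma=+\infty$ while there is none.

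**Algorithm GOA**

*Initialization.* Solve (3) for $R_0$. If $\delta(R_0)=0$, stop and return $X(R_0)$. Otherwise run DCA from any starting point, record the result if it is feasible, and set $\mathcal R=\{R_0\}$.

*Iteration $k=0,1,\dots$*

1. Select $R_k\in\mathcal R$ with least lower bound $\mu^k:=\mu(R_k)$. Let $\gamma^k$ be the current $\gamma$, and $z^k$ the $z$-component of the incumbent. If $\gamma^k\le\mu^k$, stop and return the incumbent.
2. Replace $R_k$ in $\mathcal R$ by its two children. For each child $R$ with $\mu(R)<+\infty$:
   - (a) record $X(R)$ if it is feasible;
   - (b) if $F_\tau(X(R))<\gamma$, make one or more DCA steps on $G(R)$ from $X(R)$, and record the last point if it is feasible. Further restarts of DCA are allowed.
3. Delete from $\mathcal R$ all nodes with $\mu(R)>\gamma$ or $\mu(R)=+\infty$.

If $\delta(R_k)=0$ with $k\ge1$, then $X(R_k)$ is feasible, has value $\mu^k$, and was recorded in Step 2(a). The algorithm then stops, so the bisection in Step 2 is always defined.

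**Remark 3** This is the algorithm of [9, Sect. 4.5], read as follows.

- (i) The stopping tolerance is zero, as a claim of exact optimality requires. The points $(x^k,y^k)$ of [9, Proposition 12] are the incumbents.
- (ii) All constraints of $C$ are kept in every subproblem.
- (iii) The restart test (18) of [9] is $F_\tau\le1.01\gamma$. For $\gamma\ge0$ it fires whenever Step 2(b) requires. For $\gamma<0$ it has to be read as $F_\tau\le\gamma+0.01|\gamma|$.
- (iv) In [9], $\tau$ is taken above an unspecified exact penalty threshold. We use $\tau_1$, which is such a threshold by Proposition 6(i).

Section 5 shows why (iii) and (iv) are needed.

### 4.4 Convergence

Fix an optimal feasible point. Any node to which it belongs has lower bound at most $\alpha\le\gamma$, and so is not deleted in Step 3. Hence the point always belongs to some node of $\mathcal R$. Together with Sect. 4.2, this gives, for every $\tau>0$,

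$$\mu^0\le\mu^1\le\cdots\le\alpha\le\cdots\le\gamma^1\le\gamma^0 .\tag{5}$$

**Proposition 4** *Let $\eta>0$. If GOA reaches iteration $k\ge1$ and $\delta(R_l)\ge\eta$ for $1\le l<k$, then*

$$k<2^{p+1}\prod_{i=1}^n\max\{1,Ld_i/\eta\}.$$

*Proof* Give each node the weight

$$W(R):=2^{|K|}\prod_{i=1}^n\max\{1,\ L(M_i-m_i)/\eta\}\ \ge1 .$$

If $\delta(R)\ge\eta$, the weights of the two children of $R$ add up to $W(R)$. This is clear when an index leaves $K$. Suppose instead that $[m_i,M_i]$ is cut at $z_i$. The function $\bar h_i-h_i$ is $L$-Lipschitz on this interval, vanishes at both ends, and is at least $\eta$ at $z_i$. So both pieces have length at least $\eta/L$, and the $i$th factor of $W$ splits additively.

The two children of the root have total weight at most $2W(R_0)$, and the bisections of $R_1,\dots,R_{k-1}$ preserve this total. They leave a tree with $k+1$ leaves, deleted nodes included. Hence $k+1\le2W(R_0)$. □

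**Theorem 5** *Assume (A1), (A2) and $\tau>\tau_1$.*

*(i) If GOA stops, it returns a global solution of (1).*

*(ii) If GOA does not stop, then $z^k$ is defined for all large $k$, the sequence $\{z^k\}$ is bounded, all its cluster points are global solutions of (1), and $\gamma^k\searrow\alpha$, $\mu^k\nearrow\alpha$.*

*(iii) For $0<\varepsilon\le\tau\sigma$, we have $\gamma^k-\mu^k<\varepsilon$ at every iteration*

$$k\ \ge\ 2^{p+1}\prod_{i=1}^n\max\{1,NLd_i/\varepsilon\}.$$

*(iv) If $f_2=0$, then GOA stops after at most $2^p-1$ bisections. This holds for every $\tau>0$.*

*Proof* (i) The returned point is feasible and its value is at most a lower bound for $\alpha$, by (4) and (5).

(iii) Suppose that $\delta(R_l)<\varepsilon/N$ for some $l\ge1$, and let $X=X(R_l)$. By (4), $\theta(X)<\sigma$. When $R_l$ was created, either $\gamma\le F_\tau(X)$ already held, or Step 2(b) made it hold, by Proposition 1. Using (4) again,

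$$\gamma^l\le F_\tau(X)<\mu^l+\varepsilon .$$

By (5) the gap stays below $\varepsilon$ from then on. Thus $\gamma^k-\mu^k\ge\varepsilon$ forces $\delta(R_l)\ge\varepsilon/N$ for $1\le l\le k$, and Proposition 4 with $\eta=\varepsilon/N$ gives the claim.

(ii) By (iii) and (5), $\gamma^k$ is eventually finite and both bounds tend to $\alpha$. The points $z^k$ lie in the compact feasible set of (1), on which $f$ is continuous, and $f(z^k)=\gamma^k\to\alpha$.

(iv) Every bisection removes an index from $K$, so the tree has depth at most $p$. □

The proof of the theorem is complete. We add what remains true without DCA, for the plain branch and bound scheme that is also considered in [9]. Call $\tau$ *exact* if the minimizers of $F_\tau$ on $C$ are precisely the optimal feasible points.

**Proposition 6** *Assume (A1) and (A2).*

*(i) Every $\tau>\tau_1$ is exact.*

*(ii) Let $\tau$ be exact, and let the restarts of DCA be arbitrary or absent. If the algorithm does not stop, then $\mu^k\nearrow\alpha$, the least value of $F_\tau$ found so far tends to $\alpha$, and every cluster point of the points attaining these values is feasible and optimal.*

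*Proof* (i) Take $\tau_1<\tau'<\tau$ and $X\in C$. If $\theta(X)\le\sigma$, then $F_{\tau'}(X)\ge\alpha$ by Proposition 1 with $G=C$. Otherwise $F_{\tau'}(X)\ge f(X)+L\Delta\ge\alpha$, since $f$ is $L$-Lipschitz in $z$ on $C$. Hence $F_\tau(X)>\alpha$ whenever $\theta(X)>0$.

(ii) Proposition 4 gives $\inf_{k\ge1}\delta(R_k)=0$. By exactness, (4) and (5),

$$\alpha\le F_\tau(X(R_k))\le\mu^k+N\delta(R_k)\le\alpha+N\delta(R_k).$$

Both limits follow by monotonicity. The cluster points minimize $F_\tau$ on $C$, so they are feasible and optimal. □

## 5 Illustrative example

Fix $\tau>0$, $A\ge1$ and $0<\beta\le\min\{1/A,1/\tau\}$. Let $Z=[-1,3]\times[0,1]$, and let the second level be $\min\{(1+x)y:y\ge0\}$. Then $\lambda=1+x$ and $w=y$, and we take $c=4$. Put

$$f_1=3x^2+y+A|y-\beta x^2|,\qquad f_2=x^2+y^2 .$$

The function $f_1$ is convex, because $|y-\beta x^2|+\beta x^2=\max\{y,2\beta x^2-y\}$ and $A\beta\le1$. On $Z$,

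$$f=2x^2+y(1-y)+A|y-\beta x^2|$$

is nonnegative and vanishes only at the feasible point $(0,0)$. So $\alpha=0$ and $\tau$ is exact.

On a box $[m,M]\times[0,1]$, the objective of (3) is

$$3x^2-(m+M)x+mM+A|y-\beta x^2|.$$

Its unique minimizer over $\mathbb R^2$ is $x=(m+M)/6$, $y=\beta x^2$. For each box below, this point satisfies the constraints of (3).

Suppose that the $x$-interval has endpoints $-s$ and $3s$ with $0<|s|\le1$, as it does at the root with $s=1$. The relaxed solution has $x=s/3$, and the lower bound is $-10s^2/3$. The error in $x$ is $32s^2/9$, while the other two errors are at most $s^2/9$. So the interval is cut at $s/3$. One child has the same form, with $-s/3$ in place of $s$. The other has relaxed solution $x=5s/9$ and lower bound $2s^2/27>\alpha$, so it is never selected.

The run is therefore infinite, and every relaxed solution satisfies

$$0<|x|\le5/9,\qquad y=\beta x^2 .\tag{6}$$

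No such point is feasible. This has three consequences.

**(a) DCA is needed.** Without it, $\gamma^k=+\infty$ for all $k$. For $A=1$, the threshold $\tau_1$ can be chosen independently of $\beta$, so this happens even with $\tau>\tau_1$. The sentence preceding [9, Proposition 12] extends that result to plain branch and bound. For the incumbents this extension is false, and Proposition 6(ii) takes its place.

**(b) The sign in the restart test matters.** Replace $f$ by $f-\Gamma$, with $\Gamma>101\max_Zf$. Once an incumbent exists, $1.01\gamma<-\Gamma\le F_\tau$. The test $F_\tau\le1.01\gamma$ then never fires, and the first incumbent is never improved.

**(c) Exactness of $\tau$ is not enough.** Let $A>1+\tau$. At a point $(x_0,y_0)$ satisfying (6) we have $w<\lambda$. So the DCA step minimizes

$$3x^2-2x_0x+\kappa y+A|y-\beta x^2|,\qquad \kappa:=1+\tau-2y_0\in(0,A).$$

The unique minimizer is $x=x_0/(3+\kappa\beta)$, $y=\beta x^2$, which again satisfies (6). No restart reaches a feasible point, and $\gamma$ keeps the value it had after the initialization.

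## 6 Conclusion

Under (A1) and (A2), with $\tau>\tau_1$ and the restart rule of Step 2(b), the convergence of GOA follows from two short arguments. Small errors make DCA close the gap, and large errors exhaust a finite weight. The proof also shows that the gap after $k$ iterations is $O(k^{-1/n})$. Together with the example, it shows that DCA does more than accelerate the method: it is what makes the feasible upper bounds converge.
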